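# The Exact Popularity Exponent of Tolerant Societies with Three Links per Agent, and Bounds for More Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network formation model of Alaa, Ahuja and van der Schaar, agents link to random agents and to followees of their followees. For a tolerant, fully opportunistic society in which everyone forms $L$ links, their popularity growth theorem bounds the expected number of followers from below by a multiple of $t^{1/L}$. We determine the true exponent in tolerant societies with $L=3$, for every nonzero profile of opportunism. Each agent's popularity and the maximum popularity grow as $t^{\beta+o(1)}$, almost surely and in expectation, where $\beta<1$ is the minimum of the Perron root of an explicit matrix function. Under full opportunism, $0.97<\beta<0.983$, whereas the earlier bound is $1/3$. For tolerant societies with a common $L\ge3$ and a common opportunism $\gamma>0$, we give an explicit lower bound on the exponent that improves on $1/L$ at $\gamma=1$. We match it from above to first order as $\gamma\to0$.

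## 1 Introduction

An individual's followers are a form of social capital, and this capital reproduces itself: followers introduce the individual to people who may become followers in turn. Alaa, Ahuja and van der Schaar [1] derived this effect from a model of meetings and linking decisions. Their theorem on popularity growth in tolerant societies [1, Theorem 3] gives logarithmic growth without opportunism, and a polynomial lower bound under full opportunism. It leaves open the actual exponent, intermediate levels of opportunism, and the behavior of individual realizations.

### 1.1 A path-counting perspective on popularity capital

An agent who forms three links can reach its last followee through two intermediaries. The growth of an agent's followers therefore depends on its followers of followers, whose growth depends on longer paths still. All path lengths contribute to the exponent.

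The obstacle to counting these paths is overlap. A newcomer samples from the *set* of followees of its followees, so an agent known to two of its contacts appears only once. Opportunism keeps creating triangles, and overlap does not disappear in a large network. We show that, with three links, its effect can be recorded exactly by fourteen positions in an ego network.

### 1.2 Preview of the results

All results concern tolerant societies whose types share the same gregariousness $L$.

**1- The exact exponent for three links:** In Section 3, we compute the growth exponent for $L=3$ and arbitrary type-dependent opportunism, not identically zero. It is the same for every agent and is strictly less than one.

**2- A stronger lower bound for every $L\ge3$:** In Section 4, we give an almost sure lower bound for each common opportunism $\gamma\in(0,1]$. At $\gamma=1$, its exponent exceeds that of [1] by a factor of more than $1+\frac12+\dots+\frac1{L-1}$.

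**3- Weak opportunism:** For each fixed $L\ge3$ and small common $\gamma$, the upper and lower growth exponents are both $a_L\gamma+O(\gamma^2)$, with $a_L$ explicit.

### 1.3 Related works

Growth through friends of friends was studied by mean-field and rate-equation methods in [3]–[5]; see [6] for a recent account. A companion paper to [1] states the exponent $(L-1)/L$ for fully opportunistic agents under an almost identical meeting rule [2, Theorem 4]. Corollary 1 shows that this is not the exponent of the model of [1] at $L=3$.

The closest rigorous work is that of Banerjee, Bhamidi and Huang [7], which extends that of Chebolu and Melsted [8]. In their trees, a newcomer walks toward the root from a uniform vertex and forms one link. A fixed non-root vertex has degree exponent $\inf_x f(x)/x$, where $f$ generates the walk length. Counting paths by length and optimizing a geometric weight are ideas that we take from this line of work. Other rigorous results on redirection trees include [9], [10]. Trees have no overlapping followee sets, and the treatment of overlap is the main contribution here. Describing a state by a level and a finite phase is standard in matrix-geometric methods [11].

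## 2 Model

### 2.1 Network model

We use the tolerant case of the model of [1]. The network starts empty. Agent $t$ is born at date $t$ and independently has type $k$ with probability $p_k>0$, from a finite set of types. We write $N(v)$ for the final set of followees of $v$, $\deg_i^-(t)$ for the number of followers of $i$ at date $t$, and $\Delta(t)=\max_i\deg_i^-(t)$.

### 2.2 The Meeting and Linking Processes

At each date, every living agent $v$ with fewer than $L$ followees forms one link. Its *choice set* consists of the followees of its followees at the previous date, excluding $v$ and the agents it already follows.

If this set is nonempty, an agent of type $k$ links to a uniform member of it with probability $\gamma_k$. We call this a *closure link*. Otherwise it forms a *random link*, to a uniform living agent other than itself and its followees. Excluding current followees from the latter draw agrees with [1, Theorem 1], by which every meeting of a tolerant agent produces a link. Agent 1 starts at date 2.

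### 2.3 Summary: Exogenous Parameters

The parameters are $L\ge3$, $(p_k)$ and $(\gamma_k)$. We assume that some $\gamma_k$ is positive, and put
$$\mu_2=\sum_kp_k\gamma_k^2,\qquad \mu_1=\sum_kp_k\gamma_k(1-\gamma_k),\qquad \mu_0=\sum_kp_k(1-\gamma_k)^2 .$$
Thus $\mu_2>0$ and $\mu_2+2\mu_1+\mu_0=1$.

## 3 Popularity capital with three links per agent

### 3.1 Ego network characterization: shapes and labels

Let $L=3$. If the graph induced on an agent's followees is acyclic, it has one of six *shapes*. We *label* each followee by its position.

- Shape $E$ has no links, and all three followees have label $E$.
- Shape $I$ has one link $I_1\to I_2$, and $I_3$ is isolated.
- In shape $S$, the agent $S_1$ follows two nonadjacent agents, both labelled $S_2$.
- In shape $V$, two nonadjacent agents, both labelled $V_1$, follow $V_2$.
- Shape $P$ is the path $P_1\to P_2\to P_3$.
- Shape $T$ is the path $T_1\to T_2\to T_3$ together with $T_1\to T_3$.

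Table I defines $14\times14$ matrices $U,M$ and a vector $c$. Columns not shown are zero.

**Table I.**

| Row | $180U$: columns $S_1,P_1,T_1$ | $180M$: columns $S_2,P_2,T_2,T_3,P_3$ | $180c$ |
|---|---|---|---|
| $E$ | 72, 108, 0 | 48, 36, 0, 0, 0 | 12 |
| $I_1$ | 51, 102, 27 | 27, 30, 27, 0, 0 | 15 |
| $I_2$ | 51, 102, 27 | 24, 36, 0, 27, −15 | 12 |
| $I_3$ | 51, 102, 27 | 51, 36, 0, 0, 0 | 12 |
| $S_1$ | 24, 92, 64 | 0, 20, 64, 0, 0 | 20 |
| $S_2$ | 24, 92, 64 | 24, 36, 0, 32, −20 | 12 |
| $V_1$ | 30, 96, 54 | 30, 30, 27, 0, 0 | 15 |
| $V_2$ | 30, 96, 54 | 0, 36, 0, 54, −30 | 12 |
| $P_1$ | 27, 96, 57 | 27, 30, 30, 0, 0 | 15 |
| $P_2$ | 27, 96, 57 | 0, 30, 27, 30, −15 | 15 |
| $P_3$ | 27, 96, 57 | 27, 36, 0, 27, −15 | 12 |
| $T_1$ | 0, 86, 94 | 0, 20, 67, 0, 0 | 20 |
| $T_2$ | 0, 86, 94 | 0, 30, 27, 35, −20 | 15 |
| $T_3$ | 0, 86, 94 | 0, 36, 0, 59, −35 | 12 |

For $z>0$, define the matrices $H(z)$ and $A(z)$ by their action on a vector $r$:
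$$H(z)r=zUr+Mr+z^{-1}r_{P_3}\,c,$$
$$A(z)r=\mu_2H(z)r+\Big[2\mu_1\big(zr_{I_1}+zr_{I_3}+\tfrac13r_{I_2}\big)+3\mu_0zr_E\Big]\mathbf 1 .$$
The powers $z$, $1$ and $z^{-1}$ correspond to a newcomer lengthening, preserving or shortening a path to a given agent. The negative entries remove double counting. For $z\le1/3$, the matrix $A(z)$ is nonnegative. Let $\rho(z)$ be its spectral radius, and set
$$\beta=\min_{0<z\le1/3}\rho(z).\tag{1}$$

### 3.2 The exact growth rate

**Theorem 1** *(Exact popularity growth with three links).* Consider a tolerant society with $L=3$ and some $\gamma_k>0$. The minimum in (1) is attained, and $0<\beta<1$. For every agent $i$, almost surely,
$$\deg_i^-(t)=t^{\beta+o(1)}\qquad\text{and}\qquad\Delta(t)=t^{\beta+o(1)} .$$
Moreover, $\mathbb E\deg_i^-(t)=t^{\beta+o(1)}$ and $\mathbb E\Delta(t)=t^{\beta+o(1)}$.

**Proof.** See Appendix C, which uses Appendices A and B. ∎

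Neither age, type nor early luck changes the exponent. This includes the founders, who follow one another in cycles. In particular, no agent keeps a positive share of the links.

**Corollary 1** *(Full opportunism gives nearly linear growth).* If $L=3$ and $\gamma_k=1$ for all $k$, then $0.97<\beta<0.983$.

**Corollary 2** *(A few opportunists have a large effect).* Let $L=3$. If a share $p$ of the agents has opportunism 1 and the rest have opportunism 0, then $\beta=2\sqrt{p/5}+O(p)$ as $p\to0$.

**Proof.** See Appendix D. ∎

## 4 Popularity capital at any fixed gregariousness

In this section, $L\ge3$ and all types have opportunism $\gamma\in(0,1]$. Let $\chi_1=0$, let $\chi_2,\dots,\chi_L$ be independent Bernoulli($\gamma$) variables, and put $k_j=(j-1)L-\sum_{h<j}\chi_h$. Define
$$\varphi(x)=\mathbb E\sum_{h:\chi_h=0}\ \prod_{j=h+1}^L\Big(1+\frac{\chi_j(x-1)}{k_j}\Big),\qquad b_L(\gamma)=\inf_{x>0}\frac{\varphi(x)}x .$$

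**Theorem 2** *(A lower bound at every level of opportunism).* In a tolerant society with common $L\ge3$ and common $\gamma\in(0,1]$, every agent satisfies $\deg_i^-(t)\ge t^{b_L(\gamma)-o(1)}$, almost surely and in expectation. Furthermore,
$$b_L(1)\ \ge\ \sum_{j=1}^{L-1}\frac1{j(L-1)+1}\ >\ \frac1L\sum_{j=1}^{L-1}\frac1j .$$

**Proof.** See Appendix E. ∎

For example, $b_4(1)=\min_{x>0}(x+3)(x+6)(x+9)/(280x)\approx0.767$, against $1/4$ in [1].

The bound is sharp to first order when opportunism is weak. Let
$$\psi(x)=\sum_{k=0}^{L-1}x^k\sum_{1\le j_0<\dots<j_k\le L}\ \prod_{h=1}^k\frac1{(j_h-1)L-(h-1)},\qquad a_L=\min_{x>0}\frac{\psi(x)}x .$$

**Theorem 3** *(Popularity growth under weak opportunism).* For each $L\ge3$ there are $\gamma_L,C_L>0$ with the following property. In a tolerant society with common $L$ and common $0<\gamma\le\gamma_L$, every agent satisfies
$$t^{a_L\gamma(1-\gamma)^{L-1}-o(1)}\le\deg_i^-(t)\le\Delta(t)\le t^{a_L\gamma+C_L\gamma^2+o(1)},$$
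almost surely and in expectation.

**Proof.** See Appendix F. ∎

For instance, $a_3=\frac23+\frac2{\sqrt5}$. The first term is the contribution of copying a link from a random contact. The second, larger term comes from longer paths.

## 5 Conclusions

For tolerant societies with three links per agent, we have replaced the lower bound of [1] by the exact growth exponent, at all nonzero levels of opportunism. For each common $L\ge4$, we have improved the lower bound and found the leading term under weak opportunism. We have not determined the exact exponent for $L\ge4$, and our results do not cover homophily or unequal gregariousness.

## Appendix A: From one-step estimates to growth rates

Constants denoted by $C$ never depend on $t$, or on the parameters $s,y$ introduced below. Let $\mathcal F_t$ be generated by the types and all the private randomness of agents $1,\dots,t$. It determines the network at date $t$.

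### A.1 Regular and standard agents

Every agent $v$ finishes by date $v+L$, so it follows nobody born after $v+L$. Call $v$ *regular* if all its random links go to agents born by date $v-5L^2$. All followees of a regular $v$ are then born by date $v-4L^2$, and all agents within $L$ steps of them have finished before date $v$. Thus $\mathcal F_v$ determines whether $v$ is regular and, if so, determines $N(v)$. Also,
$$\mathbb P(v\text{ is not regular}\mid\mathcal F_{v-1})\le C/v .$$

Fix a large integer $s$ and an agent $y$. Let $\Xi$ consist of $1,\dots,s$, the agent $y$, and all agents that are not regular. Along a directed cycle of length at most $2L$, the increases in birth date total at most $2L^2$. No agent on such a cycle can be regular, so
$$\text{every cycle of length at most }2L\text{ lies in }\Xi.\tag{A.1}$$

Call $v$ *standard* if $v\notin\Xi$ and its random links avoid $\Xi$. Let $e_t$ be the number of nonstandard agents in $[t]=\{1,\dots,t\}$. A *score* is a uniformly bounded family of $\mathcal F_v$-measurable numbers $W(v)\ge0$ that vanish on nonstandard agents. Write $\Phi_t=\sum_{v\le t}W(v)$.

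For $t\ge s$, condition on $\mathcal F_t$ and replace the random links of agent $t+1$ by independent uniform *draws* from $[t]$. Call the draws *good* if they are standard, distinct and born by date $t+1-5L^2$, and none is reachable from another within $2L$ steps. They fail to be good with probability at most $Ce_t/t$. Each good outcome has the same probability in the true process up to a factor $1+O(1/t)$, and makes $t+1$ standard unless $t+1=y$.

We may therefore compute $\mathbb E[W(t+1)\mid\mathcal F_t]$ on good independent draws, with additive error $O(e_t/t)$. We do so throughout. The case $t+1=y$ is trivial for upper bounds, and for lower bounds we take $y\le s$.

Finally, let $D_x(t)$ be the number of regular $v\le t$ with $x\in N(v)$. Given $\varepsilon>0$, call $x$ *heavy* at date $t$ if $D_x(t)>\varepsilon t$.

### A.2 Upper bounds

**Lemma 1.** Fix $\varepsilon>0$, $\lambda_1\in(0,1)$ and $\lambda_2>0$. Suppose that for all large $s$ and all $y$ there is a score $W\le C$ such that $W(v)\ge1/C$ whenever a standard $v$ follows a member of $\Xi$. Suppose that, for $t\ge s$,
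$$\mathbb E[W(t+1)\mid\mathcal F_t]\le(\lambda\Phi_t+Ce_t)/t\tag{A.2}$$
holds with $\lambda=\lambda_1$ whenever no agent born after $s$ is heavy, and with $\lambda=\lambda_2$ whenever no agent is heavy. Then $\Delta(t)\le t^{\lambda_2+o(1)}$, almost surely and in expectation.

**Proof.** *Step 1: a maximal inequality.* Let $X_t\ge0$ be adapted, with increments in $[0,B]$. Suppose that their conditional means are at most $\lambda X_t/t$ for $n\le t<\sigma$, where $\sigma\ge n$ is a stopping time. Fix $\lambda'>\lambda$ and put $\theta_t=\theta(n/t)^{\lambda'}$. For small $\theta>0$, large $n$ and $n\le t<\sigma$,
$$\mathbb E[e^{\theta_{t+1}X_{t+1}}\mid\mathcal F_t]\le\exp\big(\theta_{t+1}(1+e^{\theta B}\lambda/t)X_t\big)\le e^{\theta_tX_t}.$$
The maximal inequality for nonnegative supermartingales gives
$$\mathbb P\big(X_t\ge(X_n+h)(t/n)^{\lambda'}\text{ for some }t\in[n,\sigma]\big)\le e^{-\theta h}.\tag{A.3}$$

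*Step 2: absorbing the error.* Let $\Xi'$ be the set of nonstandard agents outside $\Xi$, and put
$$X_t=\Phi_t+B_1|\Xi'\cap[t]|+B_1^2\,|(\Xi\cap[t])\cup\{y\}| .$$
The last two counts have conditional mean increments at most $C|\Xi\cap[t]|/t$ and $C/t$, respectively, and $|\Xi\cap[t]|\ge s$. If $B_1$ and then $s$ are large, (A.2) therefore implies that $X$ has conditional mean increment at most $\lambda X_t/t$.

We also have $X_n\le Cn$ and $D_y(t),\deg_y^-(t)\le CX_t$. Apply (A.3) with $h=n+\log^2y$, and sum over $y$. If (A.2) holds on $[n,\sigma)$ for every $y$, then with probability at least $1-Ce^{-\theta n}$,
$$\max_yD_y(t),\ \Delta(t)\ \le\ C(n+\log^2t)(t/n)^{\lambda'}\qquad\text{for all }t\in[n,\sigma].\tag{A.4}$$

*Step 3: late agents never become heavy.* Take $n=s$ and $\lambda_1<\lambda'<1$. Let $\sigma$ be the first date at which an agent born after $s$ is heavy. There is an integer $\Lambda$ such that, for large $s$, the right side of (A.4) is at most $\varepsilon t$ for all $t\ge\Lambda s$. On the event (A.4), either $\sigma<\Lambda s$ or $\sigma=\infty$.

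We now bound $\mathbb P(\sigma<\Lambda s)$. Except with probability $(C/s)^{\lfloor\sqrt s/L\rfloor}\le e^{-\sqrt s}$, there are $L$ consecutive regular agents ending at some $x\in[s-\sqrt s,s]$. No agent in $[x]$ then follows an agent born after $x$.

For $s<y\le\Lambda s$, let $R$ consist of $(x,s]$, the agent $y$, the nonregular agents born after $s$, and, recursively, the regular agents born after $s$ with a random link into $R$. By induction on birth date, no agent outside $R$ follows a member of $R$. Hence $D_y(t)\le R_t$, where $R_t=|(R\cap[t])\cup\{y\}|$.

We have $R_s\le\sqrt s+1$, and the conditional mean increment of $R_t$ is at most $CR_t/t$. Apply (A.3) with $h=\delta s$, for a small $\delta$ depending on $\varepsilon$ and $\Lambda$. It gives $R_{\Lambda s}\le\varepsilon s$, except with probability exponentially small in $s$. A union bound over $y$ yields $\mathbb P(\sigma<\Lambda s)\le Ce^{-\sqrt s}$.

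*Step 4: conclusion.* With probability at least $1-Ce^{-\sqrt s}$, we have $\sigma=\infty$ and (A.4) holds, so no agent at all is heavy from date $\Lambda s$ on. Apply Step 2 again with $n=\Lambda s$ and any $\lambda'>\lambda_2$, stopping when any agent is heavy. With probability at least $1-Ce^{-\sqrt s}$,
$$\Delta(t)\le C(s+\log^2t)\,t^{\lambda'}\qquad\text{for all }t\ge\Lambda s .$$
Letting $s\to\infty$ proves the almost sure claim. Taking $s=\lceil\log^3t\rceil$ and using $\Delta(t)\le t$ proves the claim in expectation. ∎

### A.3 Lower bounds

Fix an agent $i$, and take $y=i\le s$. Put $d(i)=0$. For regular $v\ne i$ put $d(v)=1+\min_{x\in N(v)}d(x)$, and for all other agents put $d(v)=\infty$.

**Lemma 2.** Let $W$ be a score, and fix $m<\infty$, $\delta>0$ and $\lambda\in(0,1]$. Consider an event on which:

1. $W(v)>0$ implies $d(v)\le m$;
2. for some agent, all its standard followers have $W\ge1/C$;
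3. $\mathbb E[W(t+1)\mid\mathcal F_t]\ge(\lambda\Phi_t-Ce_t)/t$ for all large $t$ with $\Phi_t\le\delta t$.

Almost surely on this event, $\deg_i^-(t)\ge t^{\lambda-o(1)}$.

**Proof.** We use the conditional Borel–Cantelli lemma in the following form [12]. Let $\xi_t\ge0$ be uniformly bounded and $\mathcal F_{t+1}$-measurable. Almost surely, $\sum\xi_t$ and $\sum\mathbb E[\xi_t\mid\mathcal F_t]$ converge or diverge together, and in the latter case the ratio of their partial sums tends to 1. In particular, $|\Xi\cap[t]|=O(\log t)$ and then $e_t=O(\log^2t)$, almost surely.

We first prove a growth principle. Let $X_t\ge1$ be adapted and nondecreasing, with bounded increments. Suppose that its conditional mean increment is at least $\lambda'X_t/t$ for all large $t$ with $X_t\le\delta t$, where $0<\lambda'\le1$. Apply the lemma to $\xi_t=(X_{t+1}-X_t)/X_t$. It shows that $X_t\to\infty$ and, since $X_t=O(t)$, that
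$$\sum_{n<t}\mathbb E[\xi_n\mid\mathcal F_n]=\log X_t+o(\log t).$$
Let $t'$ be the last date up to $t$ with $X_{t'}>\delta t'$, or the date from which the hypothesis holds, whichever is later. Then $\log X_{t'}\ge\log t'-O(1)$ and
$$\log X_t\ge\log X_{t'}+\lambda'\log(t/t')-o(\log t).$$
Hence $X_t\ge t^{\lambda'-o(1)}$.

For fixed $j$ and large $t$, agent $t+1$ is a regular follower of $j$ with conditional probability at least $(1+D_j(t))/(Ct)$. Indeed, it may link first to $j$, or first to a sufficiently old follower of $j$ and then to $j$. By the growth principle, every $D_j(t)$ grows at least as a positive power of $t$. Condition 2 now gives $e_t=o(\Phi_t)$. Applying the principle to $1+\Phi_t$, for each $\lambda'<\lambda$, gives $\Phi_t\ge t^{\lambda-o(1)}$.

Let $Q_k(t)$ count the agents $v\le t$ with $1\le d(v)\le k$. By condition 1, $Q_m(t)\ge t^{\lambda-o(1)}$. Let $k\ge2$. A regular newcomer is counted in $Q_{k-1}$ if it links to an agent counted in $Q_k$, and then proceeds along a path realizing $d$ for two steps or until it reaches $i$. This has conditional probability at least $(Q_k(t)-5L^2)/(Ct)$. Conditional Borel–Cantelli therefore passes the bound from $Q_k$ to $Q_{k-1}$. Finally, $\deg_i^-(t+L)\ge Q_1(t)$. ∎

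An almost sure bound $\deg_i^-(t)\ge t^{\lambda-o(1)}$ implies the same bound in expectation, because $\mathbb P(\deg_i^-(t)\ge t^{\lambda-\varepsilon})\to1$ for each $\varepsilon>0$.

The next lemma supplies scores that involve only paths of bounded length.

**Lemma 3.** Let $B(z)=\sum_{j=-J}^{1}B_jz^j$, where the $B_j$ are real square matrices and $B_j\ge0$ for $j<0$. Let $r(z)$, $z>0$, be a continuous vector function with entries bounded above and away from zero, such that $B(z)r(z)\ge\lambda r(z)$. For each $\varepsilon>0$ there are an integer $m$ and vectors $f(k)$, $k\in\mathbb Z$, such that
$$\sum_jB_jf(k+j)\ge(\lambda-\varepsilon)f(k)\qquad\text{for all }k\ge1.$$
Here $f(k)$ is a positive multiple of some $r(z)$ for $1\le k\le m$, and is zero otherwise.

**Proof.** Fix a large $Z$. Put $z_k=Z^{1-2k/m}$, define $\Pi_k$ by $\Pi_0=1$ and $\Pi_k=z_k\Pi_{k-1}$, and let $\tilde f(k)=\Pi_kr(z_k)$. As $m\to\infty$,
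$$\tilde f(k+j)/\Pi_k-z_k^jr(z_k)\to0$$
uniformly for $1\le k\le m$ and $-J\le j\le1$. For large $m$, the function $\tilde f$ thus satisfies the inequality on $[1,m]$ with $\varepsilon/2$ in place of $\varepsilon$.

Let $f=\tilde f$ on $[1,m]$ and $f=0$ elsewhere. This deletes terms with $j<0$ when $k\le J$, where $z_k\ge Z/2$. It also deletes the term with $j=1$ when $k=m$, where $z_k=1/Z$. Each deleted term is $O(\Pi_k/Z)$, with a constant independent of $Z$. For large $Z$, their total is at most $\varepsilon f(k)/2$. For $k>m$, the right side is zero and the left side is nonnegative. ∎

## Appendix B: Derivation of the Perron vector bounds

**Lemma 4.** For $0<z\le1/3$, the matrix $A(z)$ has a Perron vector $r=r(z)$, continuous in $z$, with $r_{P_3}=1$ and with its other entries in the intervals of Table II. It satisfies
$$r_{V_2}\le r_{I_2},\qquad r_{S_1}\ge r_{P_1},\qquad r_{T_1}\ge r_{P_1}.\tag{B.1}$$
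The minimum in (1) is attained at some $z_*\le0.3\sqrt{\mu_2}$, and $0<\beta<1$. If we set $r(z)=r(1/3)$ for $z>1/3$, then $A(z)r(z)\ge\beta r(z)$ for all $z>0$.

**Table II.**

| $\ell$ | Interval for $r_\ell$ | Resulting interval for $\delta_\ell$ |
|---|---|---|
| $E$ | [0.8, 5/3] | [−4.8, 27.1] |
| $I_1$ | [1, 5/3] | [−1.9, 27.9] |
| $I_2$ | [0.8, 5/3] | [−9.7, 3.9] |
| $I_3$ | [1, 5/3] | [4.1, 24.1] |
| $S_1$ | [1, 5/3] | [−3, 33.4] |
| $S_2$ | [0.95, 1] | [−5.6, −1.2] |
| $V_1$ | [1, 1.3] | [6.9, 24.9] |
| $V_2$ | [0.8, 1] | [−21.1, −12.9] |
| $P_1$ | [1, 5/3] | [7.5, 24.9] |
| $P_2$ | [1, 1.25] | [−7.8, 5.1] |
| $T_1$ | [1, 5/3] | [−7, 43.8] |
| $T_2$ | [0.9, 1.25] | [−17.1, 13.4] |
| $T_3$ | [0.8, 1] | [−29.7, −5.4] |

**Proof.** *An invariant box.* Let $r$ lie in the box given by the middle column, with $r_{P_3}=1$. Put $Y_\ell=180(H(z)r)_\ell$ and $Y=Y_{P_3}$. Table I gives
$$Y\ge180z+68.25+12/z\ge161 .$$
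Write
$$Y_\ell-Y=\delta_\ell+\frac{180c_\ell-12}{z},\qquad\delta_\ell=180\big[(zUr+Mr)_\ell-(zUr+Mr)_{P_3}\big].$$
The rows of $U$ sum to 1 and act on entries in $[1,5/3]$. For shapes $E,I,S,V,P,T$, the $U$-part of $\delta_\ell$ therefore has absolute value at most $2/9$ times $57,30,7,3,0,37$, respectively. The $M$-part is linear in $r$ and is bounded by inserting interval endpoints. For example, for $T_3$ it equals $32r_{T_3}-27r_{S_2}-20\in[-21.4,-13.65]$. This gives the last column of Table II.

The remaining term in $Y_\ell-Y$ is $0$, $3/z$ or $8/z$, and
$$9\le3/z\le Y/4-17,\qquad24\le8/z\le2Y/3-45 .$$
Together with $Y\ge161$, these bounds put each $Y_\ell/Y$ in the interval for $r_\ell$.

The vector $A(z)r/(A(z)r)_{P_3}$ is a convex combination of $(Y_\ell/Y)_\ell$ and $\mathbf 1$, so it also lies in the box. Brouwer's theorem gives a positive eigenvector in the box, whose eigenvalue must be $\rho(z)$. Thus $A(z)/\rho(z)$ is diagonally similar to a stochastic matrix. Its $P_3$ column is positive, so the eigenvalue is simple, and $r$ and $\rho$ are smooth in $z$.

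Table II gives $Y_{V_2}\le Y_{I_2}$. Also,
$$Y_{T_1}-Y_{P_1}\ge-8.3+(37r_{T_2}-27r_{S_2}-10r_{P_2})+5/z\ge-8.3-6.2+15>0,$$
$$Y_{S_1}-Y_{P_1}\ge-1.6+(34r_{T_2}-27r_{S_2}-10r_{P_2})+5/z\ge-1.6-8.9+15>0 .$$
This proves (B.1).

*The minimizer.* Let $\pi\ge0$ be the left Perron vector, with sum 1. Since $\rho\ge161\mu_2/180$, the columns $S_1,T_1$ give $\pi_{S_1}+\pi_{T_1}\le94z/161<1/5$. Hence $\pi c\le16/180<0.09$.

Let $A_1$ be the coefficient of $z$ in $A(z)$. Each entry of $A_1r$ is at least $\mu_2+4\mu_1+2.4\mu_0\ge1$. Consequently,
$$(\pi r)\rho'(z)=\pi A'(z)r>1-0.09\mu_2/z^2 .$$
So $\rho$ is strictly increasing on $[0.3\sqrt{\mu_2},1/3]$. Since $\rho(z)\ge\mu_2/(15z)$, the minimum is positive and is attained at some $z_*\le0.3\sqrt{\mu_2}$. Moreover, $\beta<\rho(1/3)$.

Let $n_\tau$ be the row vector that counts the labels of shape $\tau$. Adding rows of Table I gives $n_\tau A(1/3)=\sum_{\tau'}Q_{\tau\tau'}n_{\tau'}$. Here $Q$ assigns weight $\mu_0$ to $E$, weight $2\mu_1$ to $I$, and $\mu_2$ times the $U$-row of $\tau$ to $S,P,T$. The matrix $Q$ is stochastic, and $(n_\tau r)_\tau$ is a positive eigenvector of it with eigenvalue $\rho(1/3)$. Hence $\rho(1/3)=1$.

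Finally, for $z>1/3$ and $r=r(1/3)$,
$$A(z)r-r=(z-\tfrac13)(A_1r-3\mu_2c/z)\ge0,$$
because every entry of $c$ is at most $1/9$. ∎

## Appendix C: Proof of Theorem 1

### C.1 The one-step calculation

Let $v$ be standard. By (A.1), the only possible cycle among its followees is a pair of opposite links between its second and third followees. Both must lie in $\Xi$, so both were reached by closure links. In that case call $v$ *cyclic*, and ignore the link from the third followee to the second when assigning labels. The shape is then $P$ or $T$.

Let $\ell(v,x)$ be the label of $x\in N(v)$. For standard $v$, we use scores of the form
$$W(v)=\sum_{x\in N(v)}g(\ell(v,x),x),$$
where $g\ge0$ and $g(\ell,x)$ is the same for all $x\in\Xi$. We compute the mean score of a newcomer with good draws.

**Two closure links (probability $\mu_2$).** Let $u$ be the draw, and suppose first that $u$ is not cyclic. If $x\in N(u)$ follows $o$ members of $N(u)$, then linking to $x$ leaves a choice set of size $5-o$. Each ordered pair of closure links starting with $x$ thus has probability
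$$\frac1{3(5-o)}=c_{\ell(u,x)} .$$
By (A.1), neither new followee follows $u$. Two members of $N(u)$ give shape $T$ if they are adjacent, and shape $S$ otherwise. A member $x$ and an agent $x'\in N(x)\setminus N(u)$ give shape $P$.

Adding these probabilities gives $U$, which is the law of the new label of $u$. It also gives the nonnegative entries of $M$, which describe the new labels of members of $N(u)$. Now write the sum over $x'\in N(x)\setminus N(u)$ as a sum over $N(x)$ minus a sum over $N(x)\cap N(u)$. The subtracted terms give the $P_3$ column of $M$. If $U_{u,\cdot}$ denotes the $U$-row of the shape of $u$, the mean score is exactly
$$\sum_\ell U_{u,\ell}\,g(\ell,u)+\sum_{x\in N(u)}\Big[\sum_\ell M_{\ell(u,x),\ell}\,g(\ell,x)+c_{\ell(u,x)}\sum_{x'\in N(x)}g(P_3,x')\Big].\tag{C.1}$$

Now let $u$ be cyclic, with followees $x_1\notin\Xi$ and $x_2,x_3\in\Xi$. The calculation changes only when the first closure link goes to $x_3$, since the choice set then has four members instead of five. Let $X_1,X_2$ be the scores that result if the last link goes to $x_1,x_2$, and let $G=g(P_1,u)+g(P_2,x_3)$. For this case, (C.1) contains
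$$\frac1{15}\Big(X_1+X_2+3G+\sum_{x'\in N(x_3)}g(P_3,x')\Big),\tag{C.2}$$
whereas the true contribution is
$$\frac1{12}\Big(X_1+X_2+2G+\sum_{x'\in N(x_3)\setminus\{x_2\}}g(P_3,x')\Big).\tag{C.3}$$

**One closure link (probability $2\mu_1$).** There are two draws $u,u'$. If $N(u)\cap N(u')=\emptyset$, the shape is $I$. Whether the closure link comes second or third, the mean score averaged over the order of the draws is $J(u)+J(u')$, where
$$J(u)=\tfrac12g(I_1,u)+\tfrac12g(I_3,u)+\tfrac16\sum_{x\in N(u)}g(I_2,x).\tag{C.4}$$

**No closure link (probability $\mu_0$).** The shape is $E$, and each of the three draws $u$ contributes $g(E,u)$.

### C.2 The upper bound

Take $z=z_*$ and $r=r(z)$, and put $\eta=1/z-3>0$. Define $q=1$ on $\Xi$ and, recursively,
$$q(v)=z\sum_{x\in N(v)}q(x)\qquad(v\notin\Xi).$$
Then $q\le3z<1$ outside $\Xi$. Use $g(\ell,x)=r_\ell q(x)$. The score is at most 5, and is at least 0.8 for a standard follower of a member of $\Xi$.

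The innermost sum in (C.1) equals $q(x)/z$ for $x\notin\Xi$. For $x\in\Xi$, bound it by $3=q(x)/z-\eta$. Adding the three cases, a standard agent $u$ contributes $1/t$ times
$$\sum_{x\in N(u)}(A(z)r)_{\ell(u,x)}q(x)-\mu_2\eta\sum_{x\in N(u)\cap\Xi}c_{\ell(u,x)},\tag{C.5}$$
before corrections for cyclic agents and overlapping draws. The first sum is $\beta W(u)$. We show that the negative term pays for the corrections that involve $\Xi$.

*Cyclic agents.* Having bounded the sum in (C.2) by 3, bound the sum in (C.3) by 2. The excess is $(X_1+X_2-2(G+1))/60$. By Table II,
$$X_1,X_2\le\tfrac53q(u)+2.25,\qquad G+1\ge q(u)+2 .$$
Since $q(u)\le3z$, the correction to (C.5) is at most $\mu_2(4z+0.5)/60$.

*Overlapping draws.* Let $O=N(u)\cap N(u')$, and suppose first that $O\subseteq\Xi$. The members of $O$ have the largest possible value of $q$. Counting them once instead of twice cannot increase the mean of $q$ at the closure target.

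That target lies in $O$ with probability $|O|/3$ or $|O|/(6-|O|)\le|O|/3$, and the shape is then $V$. We have $r_{V_2}\le r_{I_2}$, $r_{V_1}\le1.3$ and $r_{I_1},r_{I_3}\ge1$. Changing the shape from $I$ to $V$ therefore adds at most $0.3(q(u)+q(u'))\le1.8z$. So the correction to (C.5) is at most $1.2\mu_1z|N(u)\cap\Xi|$.

If no agent born after $s$ is heavy, the event $O\not\subseteq\Xi$ has probability at most $3\varepsilon$ given either draw. On it, the score is at most $C(W(u)+W(u'))$. Its total contribution is at most $C\varepsilon\Phi_t/t$, with $C$ absolute.

*Comparison.* Put $\zeta=\sqrt{\mu_2}$. We have $z\le0.3\zeta$, and Cauchy–Schwarz gives $\mu_1\le\zeta(1-\zeta)$. Hence
$$\eta\ge\frac{10}{3\zeta}-3,\qquad\frac{1.2\mu_1z}{\mu_2}\le0.36(1-\zeta).$$
Every $c_\ell$ is at least $1/15$. For a cyclic $u$, the two coefficients in the last sum of (C.5) total $3/20$. It therefore suffices that
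$$\frac\eta{15}\ge0.36(1-\zeta),\qquad\frac{3\eta}{20}\ge0.72(1-\zeta)+\frac{1.2\zeta+0.5}{60}.$$
These follow from $10/\zeta+16.2\zeta\ge2\sqrt{162}>25.2$ and $30/\zeta+42\zeta\ge2\sqrt{1260}>70.7$, respectively.

Lemma 1 now applies with $\lambda_1=\lambda_2=\beta+C\varepsilon$, for every small $\varepsilon$. Thus $\Delta(t)\le t^{\beta+o(1)}$, almost surely and in expectation.

### C.3 The lower bound

Fix a small $\varepsilon>0$. Write $A(z)=A_1z+A_0+A_{-1}z^{-1}$, and take $f$ and $m$ from Lemmas 3 and 4 with $\lambda=\beta$.

Fix $j>s$, and work on the event that $j$ is a regular follower of $i$. These countably many events cover almost every realization, since $D_i(t)\to\infty$, as shown in the proof of Lemma 2. Set $\nu_k=0$ on $\Xi$ for all $k$. For $x\notin\Xi$, define the path counts
$$\nu_0(x)=\mathbf 1\{x=j\},\qquad\nu_k(x)=\sum_{x'\in N(x)}\nu_{k-1}(x').$$
Use $g(\ell,x)=\sum_{k\ge1}f_\ell(k)\nu_{k-1}(x)$. This score is bounded and satisfies conditions 1 and 2 of Lemma 2, with distance bound $m+1$.

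For standard $u$ and any $x$,
$$g(\ell,u)\ge\sum_{x\in N(u)}\sum_{k\ge1}f_\ell(k+1)\nu_{k-1}(x),\qquad\sum_{x'\in N(x)}g(P_3,x')\ge\sum_{k\ge1}f_{P_3}(k-1)\nu_{k-1}(x).$$
These quantities have nonnegative coefficients in the formulas of Section C.1, so we may insert the bounds there. A standard $u$ then contributes at least $1/t$ times
$$\sum_{x\in N(u)}\sum_{k\ge1}\nu_{k-1}(x)\big[A_1f(k+1)+A_0f(k)+A_{-1}f(k-1)\big]_{\ell(u,x)}\ \ge\ (\beta-\varepsilon)W(u),$$
again before the two corrections.

For cyclic $u$, we have replaced the sum in (C.2) by zero. Doing the same in (C.3) leaves the correction $(X_1+X_2-2G)/60$. Here $G=g(P_1,u)$, and (B.1) gives $X_1,X_2\ge G$. This correction is nonnegative.

By the upper bound, $\max_xD_x(t)\le\Delta(t+3)=o(t)$ almost surely. Given either draw, overlap thus has probability $o(1)$. The lower bound that we used for $J(u)$ lies between $0$ and $CW(u)$, because $f$ is positive on $[1,m]$. Discarding overlapping draws therefore costs $o(1)\Phi_t/t$.

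Condition 3 of Lemma 2 holds with $\lambda=\beta-2\varepsilon$. Letting $\varepsilon\to0$ along a sequence gives $\deg_i^-(t)\ge t^{\beta-o(1)}$, almost surely and in expectation. Together with Section C.2 and Lemma 4, this proves the theorem. ∎

## Appendix D: Proofs of Corollaries 1 and 2

For Corollary 1, we have $A=H$, and the columns belonging to $E,I,V$ vanish. So $\rho$ is the spectral radius of the block indexed by $S_1,S_2,P_1,P_2,P_3,T_1,T_2,T_3$. In this order, take
$$r=(1.267,\ 0.981,\ 1.159,\ 1.059,\ 1,\ 1.286,\ 1.059,\ 0.903).$$
The entries of $180Ur$ are $219.34$, $218.775$ and $220.558$ for shapes $S$, $P$ and $T$, and
$$180Mr=(88.956,\ 70.564,\ 90.027,\ 72.453,\ 73.992,\ 92.133,\ 71.968,\ 56.401).$$
Substitution gives $H(1/4)r<0.983\,r$. For every $z$ and each of these eight labels, it also gives
$$(H(z)r)_\ell\ge(Mr)_\ell+2\sqrt{(Ur)_\ell c_\ell}>0.97\,r_\ell .$$
The spectral radius of a nonnegative matrix $B$ lies between the least and the greatest of the ratios $(Br)_\ell/r_\ell$. This proves Corollary 1.

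For Corollary 2, we have $(\mu_2,\mu_1,\mu_0)=(p,0,1-p)$. By Lemma 4, the rows $P_3$ and $E$ of the eigenvalue equation give
$$\rho(z)=3(1-p)zr_E+\frac p{15z}+O(p),\qquad\rho(z)(r_E-1)=O(p),$$
uniformly for $z\le1/3$. Since $r_E\ge0.8$, the first equation gives $\rho(z)\ge\sqrt p/C$ for small $p$. The second then gives $r_E=1+O(\sqrt p)$. Minimizing the first equation over $z$ proves the claim. ∎

## Appendix E: Proof of Theorem 2

Write $\varphi(x)=\sum_k\varphi_kx^k$, where $\varphi_k\ge0$. We first check that $b_L(\gamma)\le1$. Build the sum defining $\varphi(L)$ one index $j$ at a time. If $\chi_j=0$, the sum increases by 1. Otherwise it is multiplied by $1+(L-1)/k_j\le j/(j-1)$. By induction, $\varphi(L)\le L$.

Apply Lemma 3 to the scalar function $z\varphi(1/z)$. We obtain $f$, positive exactly on $[1,m]$, such that
$$\sum_k\varphi_kf(n+1-k)\ge(b_L(\gamma)-\varepsilon)f(n)\qquad(n\ge1).$$
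Let $F(d)=\max_{n\ge d}f(n)$ and $F(\infty)=0$. Use the score $W(v)=F(d(v))$ on standard agents. Conditions 1 and 2 of Lemma 2 hold.

Let $\chi_j$ indicate that the $j$th link of a newcomer $v$ is a closure link. Before that link, the choice set has at most $k_j$ members: the union of the $j-1$ followee lists contains all earlier closure targets, and these are excluded.

Condition on the $\chi_j$ and on good draws. Suppose that link $h$ is a draw $u$ with $W(u)>0$. At each later step, consider a current followee with the least value of $d$. If that value is positive, this followee follows an agent whose value is one less, and that agent belongs to the choice set. A closure link at step $j$ selects it with probability at least $1/k_j$.

Hence $d(v)$ is stochastically at most $\max(1,d(u)+1-Z)$, where $Z$ is a sum of independent Bernoulli($\chi_j/k_j$) variables over $j>h$. Choose $n\ge d(u)$ with $f(n)=W(u)$. Since $F$ is nonincreasing, the conditional mean of $W(v)$ is at least $\mathbb Ef(n+1-Z)$.

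The events that draw $h$ is the only draw with positive score are disjoint as $h$ varies. Given draw $h$, the other independent draws all have score zero with probability at least $1-C\Phi_t/t$. Summing over $h$ and averaging over the $\chi_j$ gives, whenever $\Phi_t/t$ is small,
$$\mathbb E[W(t+1)\mid\mathcal F_t]\ge\Big(1-\frac{C\Phi_t}t\Big)(b_L(\gamma)-\varepsilon)\frac{\Phi_t}t-\frac{Ce_t}t .$$
Lemma 2 applies with $\lambda=b_L(\gamma)-2\varepsilon$ and a small $\delta$. Letting $\varepsilon\to0$ proves the growth bound.

For $\gamma=1$, we have $\varphi(x)=\prod_{j=1}^{L-1}(1+(x-1)\alpha_j)$ with $\alpha_j=1/(j(L-1)+1)$. Their sum $\alpha$ is less than 1. The Weierstrass product inequality gives $\varphi(x)\ge1+(x-1)\alpha\ge\alpha x$ for all $x>0$. Finally, $\alpha_j\ge1/(jL)$, with strict inequality for $j\ge2$. ∎

## Appendix F: Proof of Theorem 3

In the coefficient $\varphi_k$, keep only the patterns with exactly $k$ closure links. This gives $\varphi(x)\ge(1-\gamma)^{L-1}\psi(\gamma x)$, so the lower bound follows from Theorem 2.

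For the upper bound, the constants in $O(\cdot)$ depend only on $L$. Let $\xi$ minimize $\psi(x)/x$; it exists because $\psi(0)>0$ and $\psi$ has degree $L-1\ge2$. Put $z=\gamma/\xi$ and $\Omega=L^{2L}$, and take $\gamma$ so small that $z\Omega L\le1$.

Call every link out of $\Xi$ *tangled*. For $v\notin\Xi$, call a link $v\to x$ tangled if $x\notin\Xi$ and some followee of $v$ is reachable from $x$ by a walk of length between 1 and $L$. Let $\omega=\Omega$ on tangled links and $\omega=1$ on the others. Define $q=1$ on $\Xi$, and
$$q(v)=z\sum_{x\in N(v)}\omega(v,x)q(x)\qquad(v\notin\Xi).$$
Then $q\le1$, and the right side is at most $q(v)$ for $v\in\Xi$ as well. Iterating gives
$$\sum_{u=w_0\to\dots\to w_k}q(w_k)\prod_{h=1}^k\omega(w_{h-1},w_h)\le z^{-k}q(u).\tag{F.1}$$
Use the score $W=q$ on standard agents. It is at least $z$ for standard followers of members of $\Xi$.

Consider a newcomer $v$ with good draws. Each of its followees ends a *chain*: a draw $w_0=u$ at step $j_0$, followed by closure links to $w_1,\dots,w_k$ at steps $j_1<\dots<j_k$, where $k\ge0$ and $w_{h-1}\to w_h$. We bound $W(v)$ by the sum of $z\,\omega(v,w_k)q(w_k)$ over all realized chains. Fix $u$ and distinguish three cases.

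*There is a closure link outside the chain.* For a given chain, this has probability at most $L\gamma^{k+1}$. By (F.1), the total contribution is $O(\gamma^2)q(u)$.

In the other two cases, all links outside the chain are draws, and $v\to w_k$ is not tangled. This is immediate if $w_k\in\Xi$. Otherwise, within $L$ steps, $w_k$ cannot reach a member of the chain by (A.1), and cannot reach another draw because the draws are good.

*Some other draw follows an agent within $L$ steps of $u$, or two other draws have a common followee.* If no agent is heavy, this has probability $O(\varepsilon)$. Given the draws, the chain has probability at most $\gamma^k$. By (F.1), the contribution is $O(\varepsilon\gamma)q(u)$. With no assumption on heavy agents, it is $O(\gamma)q(u)$.

*Neither of these occurs.* Suppose that no link $w_{h-1}\to w_h$ is tangled. Then $w_0,\dots,w_{k-1}\notin\Xi$, and their followee lists are pairwise disjoint: a common member of $N(w_a)$ and $N(w_b)$, with $a<b\le k-1$, would make $w_a\to w_{a+1}$ tangled. The choice set at step $j_h$ thus has exactly $(j_h-1)L-(h-1)$ members. The probability of the chain is at most
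$$\gamma^k\prod_{h=1}^k\frac{\omega(w_{h-1},w_h)}{(j_h-1)L-(h-1)} .$$
This bound also holds if some link is tangled, because the product is then at least 1. By (F.1), the contribution of this case is at most
$$z\psi(\gamma/z)\,q(u)=a_L\gamma\,q(u).$$

Take $\varepsilon=\gamma$ and average over $u$. Inequality (A.2) always holds with some $\lambda_1=O(\gamma)$, which is less than 1 for small $\gamma$. When no agent is heavy, it holds with $\lambda_2=a_L\gamma+O(\gamma^2)$. Lemma 1 completes the proof. ∎
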